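\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=30mm]{geometry}
\usepackage{amssymb,amsthm,amsmath,enumerate}
\numberwithin{equation}{section}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tail}{\overline{\mu}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[The critical moment for mixed convolution powers]{The critical moment for the Cauchy limit of mixed free and Boolean convolution powers}
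\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\alpha>-1/2$, and let $M=M(N)$ satisfy $MN^{\alpha+1/2}\to t>0$ as the real parameter $N$ tends to infinity. Huang, Sakuma, Tseng and Ueda proved that $(\mu^{\boxplus N})^{\uplus M}$ has a Cauchy scaling limit when $\mu$ has mean zero and variance one. We show that, when arbitrary dilations are allowed, the critical order of moments is $p=1/(1+\alpha)$. If the tails of $\mu$ are $O(y^{-p})$, then every subsequential limit is a Cauchy distribution, possibly translated, or a point mass; if $\mu\ne\delta_0$ is also symmetric, the Cauchy limit theorem holds. If the tail bound is relaxed by any factor increasing to infinity, then a single measure obeying it has every law of infinite free divisibility indicator as a subsequential limit. For the Belinschi--Nica semigroup the critical order is $2/3$. We also determine the domain of attraction of the standard Cauchy distribution under dilations and, for symmetric measures with power tail bounds, the optimal rates of convergence.
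\end{abstract}

\maketitle

\section{Introduction}

The additive free convolution $\boxplus$ and the additive Boolean convolution $\uplus$ describe sums of non-commutative random variables under two different notions of independence \cite{BV93,SW97}. Taken separately, they have limit theories parallel to the classical one: Bercovici and Pata \cite{BP99} showed that corresponding classical, free and Boolean limit laws have the same domains of attraction and of partial attraction. In all three theories, the second moment is critical for the central limit theorem.

The two operations can also be applied in succession. For a probability measure $\mu$ on $\R$ and real numbers $N\ge1$ and $M>0$, we put
$$
\mu_{N,M}:=(\mu^{\boxplus N})^{\uplus M}.
$$
The best known instance is the Belinschi--Nica semigroup $\bbB_s(\mu):=\mu_{1+s,1/(1+s)}$, $s\ge0$, introduced in \cite{BN08}. Huang, Sakuma, Tseng and Ueda \cite{HSTU} studied, among others, the regime
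\begin{equation}\label{eq:regime}
\alpha>-\tfrac12,\qquad M=M(N)>0,\qquad MN^{\alpha+\frac12}\to t>0,
\end{equation}
where $N\to\infty$ through real values. For $\mu$ with mean zero and variance one, they proved that the dilation $D_{N^\alpha}(\mu_{N,M})$ converges weakly to $\mu_{C_t}$, the centered Cauchy distribution of scale $t$. Log-Cauchy limits for small multiplicative free and Boolean powers had been found earlier by Arizmendi and Hasebe \cite{AH18}.

It is natural to ask how much of the assumption on $\mu$ is needed. Both proofs in \cite{HSTU} compare the normalized free power with the semicircle law near the origin, the second by means of Wang's local limit theorem \cite{W10}. Local limit theorems are known for general freely infinitely divisible limits \cite{BWZ18}, but they presuppose that the free powers converge after scaling. We shall see that the Cauchy limit survives under hypotheses that give no such convergence, and we locate the point at which it breaks down.

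Given \eqref{eq:regime}, let $\calL(\mu)$ be the set of probability measures that are weak limits of $D_{c_k}(\mu_{N_k,M(N_k)})$ for some $N_k\to\infty$ and $c_k>0$. Let $\calC$ consist of the point masses and all translates of the distributions $\mu_{C_s}$, $s>0$. Let $\calI$ be the set of probability measures that lie in the range of $\bbB_s$ for every $s>0$; these are the laws of infinite free divisibility indicator \cite{BN08}. Besides $\calC$, this set contains, for example, the symmetric Boolean stable laws of index at most $2/3$ \cite{AH14}. We write
$$
\tail(y):=\mu(\{x:|x|>y\}),\qquad p_\alpha:=\frac1{1+\alpha}\in(0,2).
$$

\begin{thm}\label{thm:critical}
Assume \eqref{eq:regime}.
\begin{enumerate}[\rm (1)]
\item If $\tail(y)=O(y^{-p_\alpha})$ as $y\to\infty$, then $\calL(\mu)\subset\calC$. If moreover $\mu$ is symmetric and $\mu\ne\delta_0$, then $D_{c_N}(\mu_{N,M})\xrightarrow{w}\mu_{C_1}$ for suitable $c_N>0$.
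\item Let $\ell:[1,\infty)\to[1,\infty)$ be nondecreasing and unbounded. Then there is a probability measure $\mu$ such that
$$
\tail(y)\le\ell(y)\,y^{-p_\alpha}\quad(y\ge1)\qquad\text{and}\qquad\calL(\mu)=\calI.
$$
There is also a symmetric measure, different from $\delta_0$ and obeying the same bound, for which no choice of $c_N$ gives convergence to $\mu_{C_1}$.
\end{enumerate}
\end{thm}

We always have $\calL(\mu)\subset\calI$; see Lemma~\ref{lem:inclusion}. Thus the measure in part (2) produces every limit that any initial measure can produce. It is an analogue of the universal laws of Doeblin \cite{D40}, from whom we take the idea of placing blocks of mass on widely separated scales; see \cite{P96,BP99} for partial attraction in free probability. In our setting, each block needs an additional pair of distant atoms that cancels the leading term of the subordination equation. The position of these atoms accounts for the exponent $p_\alpha$.

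For the Belinschi--Nica semigroup we obtain the following.

\begin{cor}\label{cor:BN}
If $\mu\ne\delta_0$ is symmetric and $\int|x|^{2/3}\mu(\rmd x)<\infty$, then $D_{c_s}(\bbB_s(\mu))\xrightarrow{w}\mu_{C_1}$ as $s\to\infty$ for suitable $c_s>0$. This conclusion fails for some symmetric $\mu\ne\delta_0$ whose absolute moments of all orders in $(0,2/3)$ are finite.
\end{cor}

Part (1) of Theorem~\ref{thm:critical} is a consequence of an exact criterion, which requires neither symmetry nor moments. For $\mu\ne\delta_0$ and $y>0$, we define
\begin{gather*}
A(y):=\int_\R\frac{x^2}{x^2+y^2}\,\mu(\rmd x),\qquad
B(y):=\int_\R\frac{x^2y^2}{(x^2+y^2)^2}\,\mu(\rmd x),\\
S(y):=\int_\R\frac{xy}{x^2+y^2}\,\mu(\rmd x).
\end{gather*}
The function $A$ decreases strictly and continuously from $\mu(\R\setminus\{0\})$ to $0$. Whenever $N\mu(\R\setminus\{0\})>1$, we may therefore define $L_N>0$ by $A(L_N)=1/N$.

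\begin{thm}\label{thm:domain}
Assume \eqref{eq:regime}, and let $\mu\ne\delta_0$. There exist $c_N>0$ such that $D_{c_N}(\mu_{N,M})\xrightarrow{w}\mu_{C_1}$ if and only if, as $y\to\infty$, both
\begin{align}
\tail(y)^{\alpha+\frac32}&=o(B(y)),\label{eq:tail}\\
S(y)&=o(B(y)).\label{eq:balance}
\end{align}
In that case necessarily $c_N\sim1/(ML_N)$. Condition \eqref{eq:tail} alone implies $\calL(\mu)\subset\calC$.
\end{thm}

\begin{rem}
At the excluded value $\alpha=-1/2$, condition \eqref{eq:tail} is equivalent to $y^2\tail(y)=o\big(\int_{|x|\le y}x^2\mu(\rmd x)\big)$, the classical criterion for attraction to the normal law.

The freedom to choose $c_N$ is essential. Indeed, suppose that $D_{N^\alpha}(\mu_{N,M})\xrightarrow{w}\mu_{C_t}$. Theorem~\ref{thm:domain} gives $L_N\sim\sqrt N$, so $y^2A(y)\to1$ and $\mu$ has second moment one. Then $yS(y)$ tends to the mean of $\mu$, which vanishes by \eqref{eq:balance}. For the normalization used in \cite{HSTU}, the hypothesis made there is therefore necessary.
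\end{rem}

For symmetric measures the criterion has a quantitative form. Let $d$ denote either the Kolmogorov distance or the total variation distance; the next two results hold for both. We put
$$
\Delta_{N,M}(\mu):=\inf_{c>0}d\big(D_c(\mu_{N,M}),\mu_{C_1}\big).
$$

\begin{thm}\label{thm:rate}
There is an absolute constant $C>0$ with the following property. If $\mu$ is symmetric, $N\ge2$, $N\mu(\R\setminus\{0\})>1$ and $0<M\le1$, then
$$
\frac1C\min\left\{1,\frac{M}{NB(L_N)}\right\}\le\Delta_{N,M}(\mu)+M\le C\min\left\{1,\frac{M}{NB(L_N)}\right\}.
$$
\end{thm}

The term $M$ in the middle cannot be omitted, because $\Delta_{N,M}(\mu_{C_1})=0$.

\begin{cor}\label{cor:rate}
Assume \eqref{eq:regime}, and let $p_\alpha\le p<2$.
\begin{enumerate}[\rm (1)]
\item If $\mu\ne\delta_0$ is symmetric and has finite variance, then $\Delta_{N,M}(\mu)\asymp N^{-\alpha-\frac12}$.
\item If $\mu\ne\delta_0$ is symmetric and $\tail(y)=O(y^{-p})$, then $\Delta_{N,M}(\mu)=o(N^{\frac1p-1-\alpha})$.
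\item For every positive function $\gamma(N)\to0$, there is a symmetric $\mu\ne\delta_0$ with $\tail(y)\le y^{-p}$ such that $\Delta_{N,M}(\mu)\ge\gamma(N)N^{\frac1p-1-\alpha}$ for infinitely many integers $N$.
\end{enumerate}
\end{cor}

The example in (3) again consists of widely separated atoms. Maejima and Sakuma \cite{MS26} use a construction of this kind to obtain lower bounds in the Boolean central limit theorem.

Section~\ref{sec:prelim} collects the facts on transforms that we need. In Section~\ref{sec:domain}, we rewrite the subordination equation in terms of a transform that is linear in $\mu$, and prove Theorem~\ref{thm:domain}. Theorem~\ref{thm:critical} is proved in Section~\ref{sec:critical} and Theorem~\ref{thm:rate} in Section~\ref{sec:rate}, each together with its corollary.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Notation}
We write $\calP$ for the Borel probability measures on $\R$ and $\C^+$ for the open upper half-plane. The dilation $D_c$ is the push-forward of finite measures under $x\mapsto cx$. The notation $f\asymp g$ means that $f=O(g)$ and $g=O(f)$. Unless a point is specified, convergence of analytic functions is locally uniform on $\C^+$.

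\subsection{Pick functions and the F-transform}
A {\it Pick function} is an analytic map $P:\C^+\to\C^+\cup\R$. It has the Nevanlinna representation
\begin{equation}\label{eq:Nev}
P(z)=a+bz+\int_\R\frac{1+xz}{x-z}\,\tau(\rmd x),
\end{equation}
where $a\in\R$, $b\ge0$ and $\tau$ is a finite positive measure. Since $P(\rmi)=a+\rmi(b+\tau(\R))$, every compact set $K\subset\C^+$ admits a constant $C_K$ such that
\begin{equation}\label{eq:normal}
\sup_K|P|\le C_K|P(\rmi)|\qquad\text{for all Pick functions }P.
\end{equation}
In particular, a sequence of Pick functions that is bounded at $\rmi$ has a subsequence converging to a Pick function. A Pick function that takes a real value is constant.

For $\mu\in\calP$ and $z\in\C^+$, we put
$$
G_\mu(z):=\int_\R\frac{\mu(\rmd x)}{z-x},\qquad F_\mu(z):=\frac1{G_\mu(z)},\qquad h_\mu(z):=F_\mu(z)-z.
$$
We use the following standard facts; see \cite{BV93}. The function $h_\mu$ is a Pick function, and $h_{D_c(\mu)}(z)=c\,h_\mu(z/c)$ for $c>0$. The translate of $\mu_{C_s}$ by $a$ has $h\equiv-a+\rmi s$, and $\delta_a$ has $h\equiv-a$. Hence $\mu\in\calC$ if and only if $h_\mu$ is constant. Finally, for $\mu_n,\mu\in\calP$, weak convergence $\mu_n\xrightarrow{w}\mu$ is equivalent to $h_{\mu_n}\to h_\mu$, either pointwise or locally uniformly.

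\subsection{Subordination for free convolution powers}
The next result is due to Belinschi and Bercovici.

\begin{prop}[\cite{BB04}; see also Section 2.7 in \cite{BN08}]\label{prop:sub}
Let $\mu\in\calP$ and $N>1$, and put $H(w):=w-(N-1)h_\mu(w)$. There is an analytic map $\omega:\C^+\to\C^+$ such that
$$
H(\omega(z))=z,\qquad F_{\mu^{\boxplus N}}(z)=\frac{N\omega(z)-z}{N-1},\qquad z\in\C^+.
$$
\end{prop}

For $z\in\C^+$, the point $\omega(z)$ is the only solution of $H(w)=z$ in $\C^+$. Indeed, if $w_1\ne w_2$ were two solutions, the Schwarz--Pick inequality for $P=(N-1)h_\mu$ would give
$$
1=\left|\frac{P(w_1)-P(w_2)}{w_1-w_2}\right|^2\le\frac{\Im P(w_1)}{\Im w_1}\cdot\frac{\Im P(w_2)}{\Im w_2}<1.
$$

\subsection{Boolean powers and the free divisibility indicator}
The Boolean power is characterized by $h_{\mu^{\uplus M}}=Mh_\mu$ for $M>0$ \cite{SW97}. By Proposition~\ref{prop:sub},
\begin{equation}\label{eq:hNM}
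h_{\mu_{N,M}}(z)=\eps\,(\omega(z)-z),\qquad\eps:=\frac{MN}{N-1}.
\end{equation}

The {\it free divisibility indicator} is $\phi(\mu):=\sup\{s\ge0:\mu\in\bbB_s(\calP)\}$, so that $\calI=\{\mu:\phi(\mu)=\infty\}$. A measure $\mu$ is freely infinitely divisible if and only if $\phi(\mu)\ge1$ \cite{BN08}, and such measures form a weakly closed set (see \cite{BP99}). Moreover, $\phi(\mu^{\uplus s})=\phi(\mu)/s$ for $s>0$ by \cite[Theorem 3.3]{AH13}.

\begin{lem}\label{lem:inclusion}
Under \eqref{eq:regime}, we have $\calL(\mu)\subset\calI$ for every $\mu\in\calP$.
\end{lem}
\begin{proof}
Suppose that $\rho_k:=D_{c_k}(\mu_{N_k,M_k})\xrightarrow{w}\nu$, where $N_k\to\infty$ and $M_k=M(N_k)\to0$. For fixed $s>0$, the measure $\rho_k^{\uplus s}=\big(\bbB_{N_k-1}(D_{c_k}(\mu))\big)^{\uplus sM_kN_k}$ has indicator at least $(N_k-1)/(sM_kN_k)$, which exceeds $1$ for large $k$. Its weak limit $\nu^{\uplus s}$ is therefore freely infinitely divisible, and so $\phi(\nu)\ge s$.
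\end{proof}

\section{Proof of Theorem \ref{thm:domain}}\label{sec:domain}

Let $\mu\ne\delta_0$. For $y>0$ and $w\in\C^+$, we define
$$
T(w):=\int_\R\frac{x}{x-w}\,\mu(\rmd x),\qquad
P_y(w):=\int_\R\frac{x^2}{x^2+y^2}\,\frac{y}{x-yw}\,\mu(\rmd x).
$$
Then $T(w)=1-wG_\mu(w)$ and $T(\rmi y)=A(y)+\rmi S(y)$. The function $P_y$ is a Pick function, and
\begin{equation}\label{eq:BPA}
0<B(y)=\Im P_y(\rmi)\le|P_y(\rmi)|\le A(y).
\end{equation}
If $\mu$ is symmetric, then $S(y)=0$ and $P_y(\rmi)=\rmi B(y)$.

Given $N\ge2$, $M>0$ and $\lambda>0$, and with $\eps$ and $\omega$ as in \eqref{eq:hNM}, we set
$$
\rho:=D_{1/(\eps\lambda)}(\mu_{N,M}),\qquad g(z):=\frac{\omega(\eps\lambda z)}{\lambda},\qquad U(w):=w\big(1-NT(\lambda w)\big).
$$
Every dilation of $\mu_{N,M}$ by a positive factor is of the form $\rho$. We have $M\le\eps\le2M$ and
\begin{equation}\label{eq:hg}
h_\rho(z)=g(z)-\eps z.
\end{equation}
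Since $F_\mu(w)=w/(1-T(w))$, we have $H(w)=w(1-NT(w))/(1-T(w))$. Hence the equation $H(\lambda w)=\eps\lambda z$ reads $U(w)=\eps z(1-T(\lambda w))$. We substitute $T(\lambda w)=(1-U(w)/w)/N$ and conclude that, for $z\in\C^+$, {\it the point $g(z)$ is the unique solution $w\in\C^+$ of}
\begin{equation}\label{eq:main}
\left(1-\frac{Mz}{(N-1)w}\right)U(w)=Mz.
\end{equation}
Next, we integrate the identity
$$
\frac{\xi w}{\xi-w}=\frac{\xi^2w-\xi}{1+\xi^2}+(1+w^2)\,\frac{\xi^2}{(1+\xi^2)(\xi-w)},\qquad\xi=\frac x\lambda,
$$
against $\mu(\rmd x)$. This gives
\begin{equation}\label{eq:U}
U(w)=(1-NA(\lambda))\,w+NS(\lambda)-N(1+w^2)P_\lambda(w).
\end{equation}

In the next two statements, $(\mu,N,M,\lambda)$ runs through an arbitrary sequence with $\mu\ne\delta_0$, $N\ge2$ and $M\to0$. The measure $\mu$ may vary, \eqref{eq:regime} is not assumed, and the index of the sequence is suppressed.

\begin{lem}\label{lem:Hurwitz}
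Suppose that $U/\sigma\to V$ and $M/\sigma\to m\in[0,\infty)$ for some positive numbers $\sigma$, and that $V$ is not constant. If $z,w_0\in\C^+$ satisfy $V(w_0)=mz$, then $g(z)\to w_0$.
\end{lem}
\begin{proof}
The difference of the two sides of \eqref{eq:main}, divided by $\sigma$, converges to $V(w)-mz$. By Hurwitz's theorem, \eqref{eq:main} has solutions tending to $w_0$. By uniqueness, they are the points $g(z)$.
\end{proof}

\begin{prop}\label{prop:key}
The following statements hold.
\begin{enumerate}[\rm (1)]
\item If $\rho\xrightarrow{w}\nu\in\calP\setminus\calC$, then $|1-NA(\lambda)|+NB(\lambda)=O(M)$.
\item We have $\rho\xrightarrow{w}\mu_{C_1}$ if and only if
\begin{equation}\label{eq:key}
M+|1-NA(\lambda)|+N|S(\lambda)|=o\big(N|P_\lambda(\rmi)|\big).
\end{equation}
\item If $\rho\xrightarrow{w}\mu_{C_1}$ and $B(\lambda)\sim|P_\lambda(\rmi)|$, then $L_N$ is eventually defined and $\lambda\sim L_N$.
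\end{enumerate}
\end{prop}
\begin{proof}
Put $\sigma:=|1-NA(\lambda)|+N|S(\lambda)|+N|P_\lambda(\rmi)|$. By \eqref{eq:normal} and \eqref{eq:U}, the functions $U/\sigma$ are locally uniformly bounded. Each of their subsequential limits has the form
$$
V(w)=bw+a-(1+w^2)Q(w),\qquad|a|+|b|+|Q(\rmi)|=1,
$$
where the real numbers $b$, $a$ and the Pick function $Q$ are subsequential limits of $(1-NA(\lambda))/\sigma$, $NS(\lambda)/\sigma$ and $NP_\lambda/\sigma$. Since $V(\rmi)=a+\rmi b$, no such $V$ vanishes identically.

If $\rho\xrightarrow{w}\nu$ and $\nu$ is not a point mass, then $g\to h_\nu$ by \eqref{eq:hg}, and $h_\nu$ takes its values in $\C^+$. In this situation \eqref{eq:main} gives
\begin{equation}\label{eq:Ug}
M^{-1}U(g(z))\to z\qquad\text{locally uniformly on }\C^+.
\end{equation}

(1) Suppose that $M/\sigma\to0$ along a subsequence. By \eqref{eq:Ug}, some limit $V$ vanishes on $h_\nu(\C^+)$. This set is open because $h_\nu$ is not constant, which is a contradiction. Thus $\sigma=O(M)$, and (1) follows from \eqref{eq:BPA}.

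(2) Suppose that $\rho\xrightarrow{w}\mu_{C_1}$, so that $g\to\rmi$ and $g'\to0$. Differentiating \eqref{eq:Ug}, we obtain $M^{-1}U'(g(\rmi))g'(\rmi)\to1$. Since $U'(g(\rmi))=O(\sigma)$, this forces $M=o(\sigma)$. By \eqref{eq:Ug} again, every limit $V$ satisfies $V(\rmi)=0$, that is, $a=b=0$. This proves \eqref{eq:key}.

Conversely, under \eqref{eq:key} we have $M=o(\sigma)$, and every limit $V$ vanishes at $\rmi$ and is therefore not constant. Lemma~\ref{lem:Hurwitz}, applied along subsequences, shows that $g(z)\to\rmi$ for all $z\in\C^+$. Hence $\rho\xrightarrow{w}\mu_{C_1}$.

(3) Now every limit has the form $V(w)=-(1+w^2)Q(w)$ with $Q(\rmi)=\rmi$. Thus $V(\rmi)=0$ and $V'(\rmi)=2$, so $\Im V(\rmi r)$ changes sign at $r=1$. Since $\Im U(\rmi r)=r(1-NA(r\lambda))$, the equation $NA(r\lambda)=1$ eventually has a root $r$, and $r\to1$. This root is $L_N/\lambda$.
\end{proof}

To pass from $A$ to the tails of $\mu$, we note that $\frac12\tail(y)\le A(y)\le\tail(y)+2B(y)$ and that $B(y)\to0$. Consequently, for every $q>1$,
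\begin{equation}\label{eq:equiv}
\tail(y)^q=o(B(y))\quad\Longleftrightarrow\quad A(y)^q=o(B(y)),\qquad y\to\infty.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:domain}]
As $N$ runs through all large real numbers, so does $L_N$, and $M/N\sim tA(L_N)^{\alpha+3/2}$. By \eqref{eq:equiv}, conditions \eqref{eq:tail} and \eqref{eq:balance} together are equivalent to
\begin{equation}\label{eq:crit}
M+N|S(L_N)|=o\big(NB(L_N)\big).
\end{equation}

\noindent{\bf Sufficiency.} By \eqref{eq:BPA}, condition \eqref{eq:crit} implies \eqref{eq:key} for $\lambda=L_N$. Proposition~\ref{prop:key}(2) gives the convergence with $c_N=1/(\eps L_N)$.

\smallskip
\noindent{\bf Necessity.} Suppose that $D_{c_N}(\mu_{N,M})\xrightarrow{w}\mu_{C_1}$, and put $\lambda_N:=1/(\eps c_N)$ and $e_N:=|P_{\lambda_N}(\rmi)|$. We claim that
\begin{equation}\label{eq:claim}
B(\lambda_N)\sim e_N.
\end{equation}
Take any sequence $N\to\infty$ along which $P_{\lambda_N}/e_N$ converges, say to $Q$. Then $|Q(\rmi)|=1$, and it suffices to prove that $Q(\rmi)=\rmi$. We do this by comparing nearby values of $N$.

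By \eqref{eq:key} and \eqref{eq:BPA}, we have $NA(\lambda_N)\to1$, and so $Ne_N\le2$ for large $N$. By \eqref{eq:key} and \eqref{eq:U},
$$
\frac{T(\lambda_Nw)-1/N}{e_N}\to\Theta(w):=\Big(w+\frac1w\Big)Q(w).
$$
Here $\Theta(\rmi)=0$ and $\Theta'(\rmi)=2Q(\rmi)\ne0$. Let $s\mapsto w_s\in\C^+$ be the local inverse of $\Theta$ with $w_0=\rmi$, and fix a real $s$ in its domain with $|s|\le1/4$. Define $\widetilde N$ and $\widetilde M$ by
$$
1/\widetilde N=1/N+se_N,\qquad\widetilde M=M(\widetilde N).
$$
Then $N/\widetilde N\in[1/2,3/2]$, so $\widetilde M=O(M)=o(\widetilde Ne_N)$ by \eqref{eq:regime} and \eqref{eq:key}. The function $\widetilde U$ attached to $(\mu,\widetilde N,\widetilde M,\lambda_N)$ satisfies
$$
\frac{\widetilde U(w)}{\widetilde Ne_N}=w\,\frac{1/\widetilde N-T(\lambda_Nw)}{e_N}\to w\,(s-\Theta(w)).
$$
By Lemma~\ref{lem:Hurwitz} with $m=0$, suitable dilations of $\mu_{\widetilde N,\widetilde M}$ converge to the law with $h\equiv w_s$. This is a Cauchy distribution with median $-\Re w_s$. On the other hand, the mass of $(0,\infty)$ is invariant under dilations, so our hypothesis gives $\mu_{\widetilde N,\widetilde M}((0,\infty))\to1/2$. Hence $\Re w_s=0$ for all small real $s$. Differentiating at $s=0$, we see that $1/(2Q(\rmi))$ is purely imaginary. As $Q$ is a Pick function, $Q(\rmi)=\rmi$, and \eqref{eq:claim} follows.

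Proposition~\ref{prop:key}(3) now gives $\lambda_N\sim L_N$, that is, $c_N\sim1/(ML_N)$. The convergence therefore also holds with $\lambda_N=L_N$. For this choice, \eqref{eq:key} and \eqref{eq:claim} yield \eqref{eq:crit}.

\smallskip
\noindent{\bf Subsequential limits.} Suppose that $\calL(\mu)\not\subset\calC$. By Proposition~\ref{prop:key}(1), there is a sequence of pairs $(N,\lambda)$ with $N\to\infty$, $NA(\lambda)\to1$ and $B(\lambda)=O(M/N)$. Then $\lambda\to\infty$ and $B(\lambda)=O(A(\lambda)^{\alpha+3/2})$. By \eqref{eq:equiv}, condition \eqref{eq:tail} fails.
\end{proof}

\section{Proof of Theorem \ref{thm:critical}}\label{sec:critical}

We begin with part (1), which rests on an elementary lower bound for $B$.

\begin{lem}\label{lem:tail}
Let $0<p<2$ and $\mu\ne\delta_0$. If $\tail(y)=O(y^{-p})$, then $\tail(y)^{\frac12+\frac1p}=o(B(y))$.
\end{lem}
\begin{proof}
Put $v(y):=\int_{|x|\le y}x^2\mu(\rmd x)$. From the definition of $B$,
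$$
4B(y)\ge\frac{v(y)}{y^2}+y^2\int_{|x|>y}\frac{\mu(\rmd x)}{x^2}.
$$
If $\mu$ has a finite second moment, then $\tail(y)=o(y^{-2})=o(B(y))$, which is enough. Otherwise $v(y)\to\infty$ and $\tail(y)>0$. Choose $K$ such that $\tail(u)\le Ku^{-p}$ for all $u>0$, and put $X:=(2K/\tail(y))^{1/p}$. The set $\{y<|x|\le X\}$ has mass at least $\tail(y)/2$. Hence
$$
4B(y)\ge\frac{v(y)}{y^2}+\frac{y^2\,\tail(y)}{2X^2}\ge\frac{\sqrt{2v(y)\tail(y)}}{X}=\frac{\sqrt{2v(y)}}{(2K)^{1/p}}\;\tail(y)^{\frac12+\frac1p},
$$
and the assertion follows because $v(y)\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:critical}\,(1)]
The case $\mu=\delta_0$ is trivial. Otherwise, since $\frac12+\frac1{p_\alpha}=\alpha+\frac32$, Lemma~\ref{lem:tail} gives \eqref{eq:tail}. For symmetric $\mu$, condition \eqref{eq:balance} holds because $S=0$. Both assertions now follow from Theorem~\ref{thm:domain}.
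\end{proof}

For part (2), we shall prescribe the behavior of $U/M$ along a sequence of scales. Let $\calK$ be the set of functions $bw-P(w)$, where $b\in\R$ and $P$ is a Pick function.

\begin{lem}\label{lem:dense}
There are real numbers $b_k$ and finitely supported positive measures $\Lambda_k$ with $\int x\,\Lambda_k(\rmd x)=0$, $k\ge1$, such that every element of $\calK$ is the limit of a subsequence of
$$
\psi_k(w):=b_kw-\int_\R\frac{xw}{x-w}\,\Lambda_k(\rmd x).
$$
\end{lem}
\begin{proof}
Consider the closed convex cone generated by the Pick functions
$$
J_x(w):=\frac{xw}{x-w}=-x+\frac{x^2}{x-w},\qquad x\in\R.
$$
It contains the real constants, because $J_x/|x|\to\mp1$ as $x\to0\pm$. It contains $w=\lim_{x\to\infty}J_x(w)$. It also contains $1/(x-w)=(J_x(w)+x)/x^2$ for $x\ne0$, and hence for $x=0$. Since $\frac{1+xw}{x-w}=\frac{1+x^2}{x-w}-x$, it contains every Pick function by \eqref{eq:Nev}.

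Thus every Pick function is a limit of functions $\int J_x\,\Lambda(\rmd x)$ with $\Lambda$ positive and finitely supported. If $\Lambda$ has first moment $a\ne0$, we add an atom of mass $|a|/|X|$ at a point $X$ with $aX<0$. This makes the first moment zero, and the added term $|a|J_X/|X|$ tends to $0$ as $|X|\to\infty$. So the functions of the required form are dense in $\calK$. They form a separable metrizable space, and we let $(\psi_k)$ list each element of a countable dense subset infinitely often.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:critical}\,(2)]
Write $p=p_\alpha$.

\smallskip
\noindent{\bf The construction.} We choose integers $N_k$ and finitely supported measures $\theta_k$, $k\ge1$, by induction, starting from $N_0=1$. Suppose that they have been chosen for the indices below $k$, and put
$$
v_k:=1+\sum_{j<k}\int_\R x^2\,\theta_j(\rmd x).
$$
For an integer $N_k$ to be fixed below, we set $M_k:=M(N_k)$ and
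\begin{gather*}
\lambda_k:=\sqrt{\frac{kv_kN_k}{M_k}},\qquad R_k:=\sqrt{\frac k{M_k}},\qquad X_k:=\lambda_kR_k=\frac{k\sqrt{v_kN_k}}{M_k},\\
\theta_k:=\frac1{N_k}D_{\lambda_k}\left(M_k\Lambda_k+\frac{1-b_kM_k}2\,(\delta_{R_k}+\delta_{-R_k})\right).
\end{gather*}
We take $N_k$ so large that the following conditions hold:
\begin{enumerate}[\rm (a)]
\item $M_k(1+|b_k|+\Lambda_k(\R))\le1$, and $\Lambda_k$ is supported in $[-R_k,R_k]$;
\item $N_k\ge4N_{k-1}$, and $N_k\ge kN_{k-1}/M_{k-1}$ if $k\ge2$;
\item $4X_k^p/N_k\le\ell\big((N_k/4)^{1/p}\big)$.
\end{enumerate}
Condition (c) is where the value of $p$ enters. It can be met because, for fixed $k$, \eqref{eq:regime} gives $X_k^p/N_k\to(k\sqrt{v_k}/t)^p$ as $N_k\to\infty$, whereas $\ell$ tends to infinity.

By (a), $\theta_k$ is a positive measure on $[-X_k,X_k]$ with first moment zero and mass at most $2/N_k$. By (b),
\begin{equation}\label{eq:mass}
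\sum_{j\ge k}\theta_j(\R)\le\frac4{N_k}\le1.
\end{equation}
We may therefore define the probability measure
$$
\mu:=\sum_{k\ge1}\theta_k+\Big(1-\sum_{k\ge1}\theta_k(\R)\Big)\delta_0.
$$

\noindent{\bf The tails.} Let $y\ge1$, and let $k$ be the least index with $X_k>y$. Then $y^p\,\tail(y)\le4y^p/N_k$ by \eqref{eq:mass}. If $y^p\le N_k/4$, this is at most $1\le\ell(y)$. Otherwise, (c) shows that it is at most
$$
4X_k^p/N_k\le\ell\big((N_k/4)^{1/p}\big)\le\ell(y).
$$

\noindent{\bf The transforms.} Let $\rho_k$, $g_k$ and $U_k$ be attached to $(\mu,N_k,M_k,\lambda_k)$ as in Section~\ref{sec:domain}. Then
$$
\frac{U_k(w)}{M_k}=\frac w{M_k}-\sum_{j\ge1}I_j(w),\qquad I_j(w):=\frac{N_k}{M_k}\int_\R\frac{xw}{x-\lambda_kw}\,\theta_j(\rmd x).
$$
In the term $j=k$, the two distant atoms cancel the divergent part $w/M_k$:
\begin{align*}
\frac w{M_k}-I_k(w)&=\frac w{M_k}-\int_\R\frac{xw}{x-w}\,\Lambda_k(\rmd x)-\frac{1-b_kM_k}{M_k}\cdot\frac{R_k^2w}{R_k^2-w^2}\\
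&=\psi_k(w)-\frac{(1-b_kM_k)\,w^3}{k-M_kw^2}.
\end{align*}
The last fraction tends to $0$ by (a). For $j<k$, we use the vanishing of the first moment of $\theta_j$ to obtain
$$
\sum_{j<k}|I_j(w)|=\frac{N_k}{M_k\lambda_k}\sum_{j<k}\left|\int_\R\frac{x^2}{x-\lambda_kw}\,\theta_j(\rmd x)\right|\le\frac{N_kv_k}{M_k\lambda_k^2\Im w}=\frac1{k\Im w}.
$$
For $j>k$, we use the inequality $|x/(x-\lambda_kw)|\le|w|/\Im w$, valid for real $x$, together with \eqref{eq:mass} and (b):
$$
\sum_{j>k}|I_j(w)|\le\frac{N_k}{M_k}\cdot\frac4{N_{k+1}}\cdot\frac{|w|^2}{\Im w}\le\frac{4|w|^2}{k\Im w}.
$$
Hence $U_k/M_k-\psi_k\to0$. By Lemma~\ref{lem:dense}, every element of $\calK$ is a subsequential limit of $U_k/M_k$.

\smallskip
\noindent{\bf The limit laws.} Let $\nu\in\calI$ and $s>0$, and write $\nu=\bbB_s(\nu_s)$. Let $H_s$ and $\omega_s$ be the functions of Proposition~\ref{prop:sub} for the measure $\nu_s$ and the exponent $1+s$. By \eqref{eq:hNM},
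$$
f_s(z):=\frac{\omega_s(z)}s=h_\nu(z)+\frac zs.
$$
The function $\psi(w):=H_s(sw)=sw-sh_{\nu_s}(sw)$ belongs to $\calK$. It satisfies $\psi(f_s(z))=z$ on $\C^+$, and in particular it is not constant. Along a subsequence on which $U_k/M_k\to\psi$, Lemma~\ref{lem:Hurwitz} with $m=1$ gives $g_k(z)\to f_s(z)$ for all $z\in\C^+$. The convergence is locally uniform by \eqref{eq:normal}.

Since $f_s\to h_\nu$ as $s\to\infty$, a diagonal argument gives a subsequence along which $g_k\to h_\nu$. By \eqref{eq:hg}, we have $\rho_k\xrightarrow{w}\nu$ along this subsequence. Thus $\calI\subset\calL(\mu)$, and equality holds by Lemma~\ref{lem:inclusion}.

\smallskip
\noindent{\bf The symmetric example.} The Boolean stable laws of index $1/2$ belong to $\calI\setminus\calC$ \cite[Theorem 3.15]{AH13}. By the last assertion of Theorem~\ref{thm:domain}, $\mu$ violates \eqref{eq:tail}. The symmetric measure $\frac12(\mu+D_{-1}(\mu))$ has the same functions $\tail$ and $B$ as $\mu$. It therefore obeys the same tail bound and violates \eqref{eq:tail}. By Theorem~\ref{thm:domain}, no dilations of its mixed powers converge to $\mu_{C_1}$.
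\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:BN}]
The choice $N=1+s$, $M=1/N$ satisfies \eqref{eq:regime} with $\alpha=1/2$, and $p_{1/2}=2/3$. The first assertion follows from Markov's inequality and Theorem~\ref{thm:critical}(1). For the second, take $\ell(y)=1+\log y$ in Theorem~\ref{thm:critical}(2).
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{sec:rate}

Let $\mu$, $N$ and $M$ be as in Theorem~\ref{thm:rate}. We use the notation of Section~\ref{sec:domain} with $\lambda=L_N$, and we put
$$
\kappa:=NB(L_N)=\frac{B(L_N)}{A(L_N)}\in(0,1],\qquad\eta:=\frac M\kappa.
$$
Note that $M\le\min\{1,\eta\}$ and $\eps\le2M\le2\eta$. It suffices to prove the upper bound for the total variation distance and the lower bound for the Kolmogorov distance.

\begin{proof}[Proof of Theorem \ref{thm:rate}]
All implied constants in this proof are absolute.

\smallskip
\noindent{\bf Expansion of the F-transform.} By symmetry and \eqref{eq:U}, we have $U=\kappa\Phi$, where $\Phi(w)=-(1+w^2)Q(w)$ and $Q$ is a Pick function with $Q(\rmi)=\rmi$. Thus $\Phi(\rmi)=0$ and $\Phi'(\rmi)=2$, and \eqref{eq:normal} gives $\Phi(w)=O(|w-\rmi|)$ for $|w-\rmi|\le1/2$. Hence, on a disc of absolute radius about $\rmi$, the function
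$$
\Psi(w):=\Phi(w)\left(1+\frac{\kappa\,\Phi(w)}{(N-1)w}\right)^{-1}
$$
is analytic and satisfies $\Psi(w)=2(w-\rmi)+O(|w-\rmi|^2)$. On this disc, \eqref{eq:main} is equivalent to $\Psi(w)=\eta z$.

By Rouch\'e's theorem, there is an absolute $r>0$ such that $\Psi$ has an analytic right inverse $f$ on $\{|\zeta|<2r\}$ with $f(0)=\rmi$ and $|f-\rmi|<1/2$. Cauchy's estimates give $f(\zeta)=\rmi+\zeta/2+O(|\zeta|^2)$ for $|\zeta|\le r$. By uniqueness, $g(z)=f(\eta z)$ for $z\in\C^+$ with $|z|<2r/\eta$. In view of \eqref{eq:hg}, $F_\rho$ extends analytically to $\{|z|<2r/\eta\}$, and
\begin{equation}\label{eq:expansion}
F_\rho(z)=\rmi+\Big(1-\eps+\frac\eta2\Big)z+O(\eta^2|z|^2),\qquad|z|\le r/\eta.
\end{equation}
In the next two steps we assume that $\eta\le\eta_0$, where $\eta_0>0$ is a sufficiently small absolute constant.

\smallskip
\noindent{\bf The upper bound for $\eta\le\eta_0$.} For $x$ in the interval $I:=[-r/\eta,r/\eta]$, \eqref{eq:expansion} gives $F_\rho(x)=(x+\rmi)(1+O(\eta))$. Since the linear coefficient is real, it also gives $\Im F_\rho(x)=1+O(\eta^2x^2)$. By Stieltjes inversion, the restriction of $\rho$ to $I$ has the density
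$$
\frac{\Im F_\rho(x)}{\pi|F_\rho(x)|^2}=\frac{1+O(\eta+\eta^2x^2)}{\pi(1+x^2)}.
$$
Hence $|\rho-\mu_{C_1}|(I)=O(\eta)$. As $\mu_{C_1}(\R\setminus I)=O(\eta)$, it follows that $\rho(\R\setminus I)=O(\eta)$ as well. Therefore $\Delta_{N,M}(\mu)+M=O(\eta)$.

\smallskip
\noindent{\bf The lower bound for $\eta\le\eta_0$.} Let $\delta$ be the Kolmogorov distance between $\rho$ and $\mu_{C_s}$, where $s>0$ is arbitrary. Integration by parts gives
$$
|G_\rho(\rmi y)-G_{\mu_{C_s}}(\rmi y)|\le\pi\delta/y,\qquad y>0.
$$
For $y\in\{1,2\}$, we have $|F_\rho(\rmi y)|\le4$ by \eqref{eq:expansion}. If $\delta\le1/(8\pi)$, then $|G_{\mu_{C_s}}(\rmi y)|\ge1/8$, and so $|F_\rho(\rmi y)-\rmi(y+s)|\le32\pi\delta$. Taking the difference between $y=2$ and $y=1$ eliminates $s$, and \eqref{eq:expansion} yields $|\eta/2-\eps|\le64\pi\delta+O(\eta^2)$. This inequality is trivial if $\delta>1/(8\pi)$. Taking the infimum over $s$, we obtain
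\begin{equation}\label{eq:lower}
\Big|\frac\eta2-\eps\Big|\le64\pi\,\Delta_{N,M}(\mu)+O(\eta^2).
\end{equation}
Since $\eps\le2M$ and $\eta_0$ is small, we conclude that $\eta/4\le64\pi\Delta_{N,M}(\mu)+2M$.

\smallskip
\noindent{\bf The case $\eta>\eta_0$.} Here the upper bound is trivial, and we must show that $\Delta_{N,M}(\mu)+M$ is bounded below by a positive absolute constant. If not, there is a sequence of triples $(\mu,N,M)$ with $\mu$ symmetric, $\eta>\eta_0$ and $M\to0$, along which $\rho\xrightarrow{w}\mu_{C_1}$ for some choice of the scales $\lambda$. By symmetry, $B(\lambda)=|P_\lambda(\rmi)|$, so Proposition~\ref{prop:key}(3) gives $\lambda\sim L_N$. The convergence then also holds for $\lambda=L_N$, and Proposition~\ref{prop:key}(2) gives $\eta\to0$. This is a contradiction.
\end{proof}

We finish by deducing the rates of convergence.

\begin{proof}[Proof of Corollary \ref{cor:rate}]
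(1) Both $y^2A(y)$ and $y^2B(y)$ tend to the variance of $\mu$. Hence $\kappa\to1$ and $\eta\sim\eps\sim M$. Theorem~\ref{thm:rate} gives the upper bound, and \eqref{eq:lower} gives the lower bound.

(2) Lemma~\ref{lem:tail} and \eqref{eq:equiv}, applied at $y=L_N$, give $N^{-\frac12-\frac1p}=o(B(L_N))$. Hence $\eta=o(MN^{\frac1p-\frac12})=o(N^{\frac1p-1-\alpha})$, and we apply Theorem~\ref{thm:rate}.

(3) For integers $1=N_0<N_1<\cdots$, put $X_k:=N_k^{1/p}$ and
$$
\mu:=\sum_{k\ge0}\Big(\frac1{N_k}-\frac1{N_{k+1}}\Big)\frac{\delta_{X_k}+\delta_{-X_k}}2.
$$
Then $\mu(\{|x|\ge X_k\})=1/N_k=X_k^{-p}$, which implies $\tail(y)\le y^{-p}$ for all $y>0$. Let $k\ge1$, $N=N_k$ and $L=L_N$. The equation $A(L)=\mu(\{|x|\ge X_k\})$ can be written as
$$
\int_{|x|<X_k}\frac{x^2}{x^2+L^2}\,\mu(\rmd x)=\int_{|x|\ge X_k}\frac{L^2}{x^2+L^2}\,\mu(\rmd x).
$$
The left side is at most $X_{k-1}^2/L^2$, and the right side is at most $L^2/(NX_k^2)$. Their common value is thus at most the geometric mean $X_{k-1}/(\sqrt NX_k)$ of these bounds. Since $B(L)$ does not exceed the sum of the two sides,
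$$
\eta=\frac M{NB(L)}\ge\frac{MN^{\frac1p-\frac12}}{2X_{k-1}}.
$$
We have $MN^{\frac1p-\frac12}\sim tN^{\frac1p-1-\alpha}$, and $N^{\frac1p-1-\alpha}\le1$ because $p\ge p_\alpha$. For large $N=N_k$, Theorem~\ref{thm:rate} therefore gives
$$
\Delta_{N,M}(\mu)\ge\frac{\min\{1,t/4\}}{CX_{k-1}}\,N^{\frac1p-1-\alpha}-M,
$$
whatever the later integers $N_{k+1},N_{k+2},\dots$ are. Since $p<2$, we have $M=o(N^{\frac1p-1-\alpha})$. Given $N_{k-1}$, we can thus choose $N_k$ so large that the right side is at least $\gamma(N_k)N_k^{\frac1p-1-\alpha}$.
\end{proof}

\end{document}
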